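# Optimal Orders of Additive Quadrature for Nested Integrals with Hölder Linking Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The objective function of a simulated Generalized Method of Moments (GMM) estimator approximates a nested integral $\int F(\int\varphi(z,u)\,du)\,dz$ by a sum over outer nodes. Each summand uses values of $\varphi$ at its own node only. We call every non-adaptive rule of this form *additive*, and we allow the summands to be arbitrary nonlinear functions. Full and sparse tensor product quadrature and the standard multilevel estimators are additive. We determine the best worst-case order of such rules, up to logarithmic factors, for integrands of integer mixed Sobolev smoothness $(r_1,r_2)$ on unit cubes.

For randomized rules and linking functions of Hölder–Zygmund smoothness $\beta$, the order is $\min\{\rho_1,\rho_2,\beta\rho_2,(\beta+d/2)/(d+1/\rho_2)\}$. Here $\rho_i=r_i+1/2$ and $d$ is the outer dimension. For $r_1=1$ and Hölder continuous $F$ we also find the deterministic order. It equals $(3d+3)/(6d+4)$ for $F(t)=\max\{t,0\}$ and $r_1=r_2=1$. In particular, no additive rule attains in general, uniformly over the unit ball, the dimension-independent order that Gilch, Griebel and Oettershagen state for Hölder continuous linking functions.

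## 1. Introduction

GMM and Maximum Likelihood estimators are built from an average of moment functions, one for each observation. If the model contains unobserved variables, every moment function involves an integral, and the average approximates

$$
\mathcal I_F(\varphi)=\int_{\Omega_1}F\Big(\int_{\Omega_2}\varphi(z,u)\,du\Big)\,dz \tag{1.1}
$$

with a linking function $F$. After the inner integrals are discretized, the objective function takes the form

$$
A(\varphi)=\sum_{i=1}^n\Psi_i\big(\varphi(z_i,u_{i,1}),\dots,\varphi(z_i,u_{i,m_i})\big). \tag{1.2}
$$

It costs $N=\sum_i m_i$ evaluations of $\varphi$. We call (1.2) an *additive rule*.

Gilch, Griebel and Oettershagen [7] proposed a sparse tensor product (STP) rule of this form. For mixed smoothness $r_1$ in $z$ and $r_2$ in $u$, and for $F\in H^{r_1}$ with Hölder exponent $\alpha$, they state the order $\min\{r_1,\alpha r_2\}$. This is up to twice their order for the full tensor product, and it does not depend on the dimensions. Multilevel Monte Carlo estimators [8, 10] for (1.1), including the antithetic ones, are additive as well. So is the multilevel quasi-Monte Carlo estimator of Bartuska et al. [2].

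Lower bounds for nested problems are known in the model of independent sampling, where the order cannot exceed $1/2$; see Lee and Valiant [11] and Nguyen [15]. For smooth integrands there are Bakhvalov's bounds for plain integration [1]. These results measure the information in the samples. They cannot detect a loss caused by the form (1.2), and we know of no earlier bound that does.

In this paper we ask how far one can get with the best nodes and the best functions $\Psi_i$. Let $d=\dim\Omega_1$ and $\rho_i=r_i+1/2$. All statements concern non-adaptive rules, unit cubes, integers $r_1,r_2\ge1$ and the worst case over the unit ball, and they hold up to powers of $\log N$. For randomized rules and the class of linking functions of smoothness $\beta>0$, we prove that the optimal order is

$$
\gamma_{\rm ran}(\beta)=\min\Big\{\rho_1,\ \rho_2,\ \beta\rho_2,\ \frac{\beta+d/2}{d+1/\rho_2}\Big\}. \tag{1.3}
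$$

For deterministic rules, $r_1=1$ and Hölder exponents $0<\alpha\le1$, it is

$$
\gamma_{\rm det}(\alpha)=\min\Big\{\frac{\alpha}{1+1/\rho_2},\ \frac{\alpha+(d-1)/2}{d+1/\rho_2}\Big\}. \tag{1.4}
$$

Each lower bound is attained by one explicit linking function for all $N$.

The last terms in (1.3) and (1.4) tend to $1/2$ as $d$ grows. Hence a linking function of fixed smoothness can bring back the curse of dimensionality, however smooth the integrand is. For $r_1=r_2=r$, the full order $r+1/2$ is available exactly if $\beta\ge rd+1$. It also follows that the STP error bound of [7] needs a stronger assumption on $F$, and that no other additive rule avoids this.

Several of our tools are classical. The upper bounds use separation of the main part [1], the STP idea [7], Taylor debiasing with independent copies (see [5]), and independent draws for different observations, as in McFadden [14]. The lower bounds combine a Walsh expansion in the inner variable with two further tools. One is the orthogonal expansion of ridge functions [12, 13, 17], whose connection with quadrature goes back to Oskolkov [16]. The other is the mixed-norm inequality of Littlewood and Bohnenblust–Hille [4].

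Section 2 fixes the setting. Section 3 constructs the rules, and Section 4 proves the lower bounds. Section 5 collects the optimal orders and discusses STP quadrature and the logarithmic link. Section 6 concludes.

## 2. Setup

Let $\Omega_1=[0,1]^d$ and $\Omega_2=[0,1]^{d_2}$ carry Lebesgue measure. For integers $r_i\ge1$ let $\mathcal H_i=H^{r_i}_{\rm mix}(\Omega_i)$, with norm $\|v\|^2=\sum_{|\nu|_\infty\le r_i}\|\partial^\nu v\|_2^2$. Let $\mathcal B$ be the unit ball of $\mathcal H_1\otimes\mathcal H_2$. We write

$$
g(z)=\int_{\Omega_2}\varphi(z,u)\,du,\qquad \rho=\rho_2 .
$$

Constants in $\lesssim$ and $\asymp$ may depend on $d,d_2,r_1,r_2$ and $F$. We write $x\preceq y$ for $x\le C(\log N)^Cy$, and $x\approx y$ if $x\preceq y\preceq x$. A quantity is *negligible* if it is $O(N^{-c})$ for every $c$. Except in Proposition 5.2, $N$ is assumed to be large.

For $\varphi\in\mathcal B$ we have $\|g\|_{\mathcal H_1}\le1$ and $\sup_z\|\varphi(z,\cdot)\|_{\mathcal H_2}\lesssim1$. In particular $|g|\lesssim1$, so $F$ may be changed outside a bounded interval. The one-dimensional Sobolev embedding gives, for $|\nu|_\infty\le r_1$,

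$$
\Big\|\sup_{z_j:\ \nu_j<r_1}|\partial^\nu v|\Big\|_{L_2}\lesssim\|v\|_{\mathcal H_1}. \tag{2.1}
$$

Here the $L_2$-norm is taken in the coordinates with $\nu_j=r_1$.

**Definition 2.1.** (Additive rules) A deterministic additive rule is a map (1.2) with $m_i\ge1$ and locally bounded Borel functions $\Psi_i$. The nodes and the $\Psi_i$ may depend on $F$, but not on $\varphi$. In a randomized additive rule all these data are random, and the output is jointly measurable. We set

$$
e_N^{\rm det}(F)=\inf_A\sup_{\varphi\in\mathcal B}|\mathcal I_F(\varphi)-A(\varphi)|,\qquad
e_N^{\rm ran}(F)=\inf_A\sup_{\varphi\in\mathcal B}\big(\mathbb E|\mathcal I_F(\varphi)-A(\varphi)|^2\big)^{1/2}.
$$

The infima run over deterministic rules of cost at most $N$ and randomized rules of expected cost at most $N$, respectively.

We impose no bound on the size of the weights, and no unbiasedness or independence. Clearly $e_N^{\rm ran}\le e_N^{\rm det}$.

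The Hölder–Zygmund space $\mathcal C^\beta$ consists of all sums $F=\sum_{j\ge0}F_j$ such that $F_j$ has spectrum in $[-2^j,2^j]$ and $\|F_j\|_\infty\lesssim2^{-j\beta}$. For non-integer $\beta$ this is the usual Hölder space. For integer $\beta$ it contains the bounded functions whose derivative of order $\beta-1$ is Lipschitz.

## 3. Additive Quadrature

It suffices to construct rules of cost $\preceq N$, since rescaling $N$ changes only the logarithmic factors. We begin with rules on a single domain.

**Lemma 3.1.** (Building blocks) For $i=1,2$ and real $1\le m\le N$, there are an orthogonal projection $S_m$ in $\mathcal H_i$ and a random linear rule $Q^i_m$ with $\preceq m$ nodes such that, for $v\in\mathcal H_i$:

- (a) $\mathbb EQ_m^iv=\int v$ and $\mathbb E|Q_m^iv-\int v|^2\le m^{-2\rho_i}\|v\|^2$;
- (b) $|Q_m^iv|\le2\|v\|$ and $|Q_m^iv|\le\|v\|_\infty+2\|S_mv\|_\infty$;
- (c) $\mathbb P\big(\|Q_m^i-\int\|_{\mathcal H_i^*}>(1+t)m^{-r_i}\big)\le e^{-t^2/2}$ for $t>0$.

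*Proof.* Piecewise polynomial interpolation on a sparse grid of level $J$ uses $O(2^JJ^C)$ nodes. On the unit ball of $\mathcal H_i$, its error is $O(2^{-r_iJ}J^C)$ in $L_2$ and $O(2^{-(r_i-1/2)J}J^C)$ in $L_\infty$; cf. [6, Ch. 5]. Hence there is a set $X$ of $\preceq m$ points such that

$$
v|_X=0\quad\Longrightarrow\quad\|v\|_2\le m^{-r_i}\|v\|,\qquad\|v\|_\infty\le m^{1/2-r_i}\|v\|.
$$

Let $S_mv$ be the interpolant of minimal norm on $X$. With independent uniform points $U_j$, put

$$
Q_m^iv=\int S_mv+\frac1{\lceil m\rceil}\sum_{j=1}^{\lceil m\rceil}(v-S_mv)(U_j).
$$

The function $v-S_mv$ vanishes on $X$ and has norm at most $\|v\|$. This gives (a) and (b).

The functional $Q^i_m-\int$ is a centered average of $\lceil m\rceil$ independent functionals of norm at most $m^{1/2-r_i}$. Its expected norm is therefore at most $m^{-r_i}$, and the bounded differences inequality gives (c). ∎

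We say that a function $f$ has *scale* $\lambda\ge1$ if $\|f^{(k)}\|_\infty\le\lambda^k$ for all $k\ge0$.

**Lemma 3.2.** (Composition) If $f$ has scale $\lambda$ and $\|v\|_{\mathcal H_1},\|w\|_{\mathcal H_1}\le2$, then

$$
\|f(v)\|_{\mathcal H_1}\lesssim\lambda^{r_1d},\qquad
\|f(v)-f(w)\|_{\mathcal H_1}\lesssim\lambda^{r_1d+1}\|v-w\|_{\mathcal H_1}.
$$

*Proof.* By density, assume that $v$ and $w$ are smooth. The derivative $\partial^\nu f(v)$ is a sum of terms $f^{(k)}(v)\prod_{j\le k}\partial^{\nu^j}v$ with $\sum_j\nu^j=\nu$ and $k\le r_1d$. In each coordinate, at most one factor is differentiated $r_1$ times. By (2.1), the factors are thus dominated by $L_2$-functions of disjoint sets of variables, and the product is bounded in $L_2$.

For the second estimate, apply the same argument to $f(v)-f(w)=\int_0^1f'(w+t(v-w))(v-w)\,dt$. ∎

**Lemma 3.3.** (Debiasing) Let $f$ have scale $\lambda$, and let $G$ be a random variable with mean $\mu$ and standard deviation at most $\kappa/\lambda$. For $p\ge1$ there is a continuous function $Y$ of $5p-1$ independent copies of $G$, depending only on $f$ and $p$, such that

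$$
|\mathbb EY-f(\mu)|\le\frac{(4\kappa)^{p+1}}{(p+1)!},\qquad\|Y-f(\mu)\|_{L_2}\le4\kappa+e^{5\kappa}-1 .
$$

*Proof.* Let $G_0$ be the median of $4p-1$ copies, and let $G_1,\dots,G_p$ be the remaining copies. Put

$$
Y=\sum_{j=0}^p\frac{f^{(j)}(G_0)}{j!}\prod_{i=1}^j(G_i-G_0),\qquad D=\lambda(\mu-G_0).
$$

Chebyshev's inequality gives $\mathbb P(|D|>2\kappa t)\le\binom{4p-1}{2p}(2t)^{-4p}\le t^{-4p}$. Hence $\|D\|_{L_{2p}}\le4\kappa$.

Given $G_0$, the mean of $Y$ is the Taylor polynomial of $f$ at $G_0$, evaluated at $\mu$. This proves the first bound.

For $j\ge1$, the $j$-th term has second moment at most $\mathbb E(D^2+\kappa^2)^j/j!^2\le(5\kappa)^{2j}/j!^2$. Also $|f(G_0)-f(\mu)|\le|D|$. The second bound follows. ∎

Our randomized rule applies a separate STP rule to each frequency band of $F$. Its coarsest levels depend on the band, and a debiased Monte Carlo term corrects the finest inner level.

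**Theorem 3.4.** (Error bound for randomized rules) If $F\in\mathcal C^\beta$, then $e_N^{\rm ran}(F)\preceq N^{-\gamma_{\rm ran}(\beta)}$.

*Proof.* Let $s=\min\{\rho_1,\rho_2\}$ and $\lambda_*=N^{1/(d+1/\rho)}$. We first show that for $f$ of scale $\lambda$ there is an additive rule of cost $\preceq N$ with root mean square error $\lesssim\epsilon(\lambda)$, where

$$
\epsilon(\lambda)=\begin{cases}\lambda^{-d/2}\,(\lambda^{d+1/\rho}/N)^{s},&1\le\lambda\le\lambda_*,\\[2pt]
(\lambda^{1/\rho}/N)^{1/2},&\lambda_*<\lambda\le N^\rho.\end{cases}
$$

For $m\ge\lambda^{1/\rho}$, let $Y_m(z)$ be the estimator of Lemma 3.3 for $G=Q^2_m\varphi(z,\cdot)$ and $p=\lceil\log N\rceil$. Here $\kappa\asymp\lambda m^{-\rho}\le1$. Thus $Y_m(z)$ estimates $f(g(z))$ at cost $\preceq m$, with negligible bias and with error $\lesssim\lambda m^{-\rho}$.

For $\lambda>\lambda_*$, take $m=\lambda^{1/\rho}$ and average $\lceil N/m\rceil$ independent copies of $Y_m(Z)$, with $Z$ uniform in $\Omega_1$. The second moments are bounded, so the error is $\lesssim\epsilon(\lambda)$.

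For $\lambda\le\lambda_*$, set

$$
L=\lfloor\log_2(N\lambda^{-d-1/\rho})\rfloor,\qquad m_l=2^l\lambda^{1/\rho},\qquad n_l=2^{L-l}\lambda^d,\qquad n=\lceil\lambda^d\rceil .
$$

Let $g_l(z)=Q^2_{m_l}\varphi(z,\cdot)$, with the same realization for all $z$. Expanding $\varphi$ in an orthonormal basis of $\mathcal H_1$, we obtain from Lemma 3.1 that

$$
\|g_l\|_{\mathcal H_1}\le2,\qquad\mathbb E\|g_l-g\|^2_{\mathcal H_1}\le m_l^{-2\rho}.
$$

With all further randomness independent, define

$$
A=Q^1_{n_0}f(g_0)+\sum_{l=1}^LQ^1_{n_l}\big(f(g_l)-f(g_{l-1})\big)+\frac1n\sum_{i=1}^n\big(Y_{m_L}(Z_i)-f(g_L(Z_i))\big).
$$

This rule is additive and has cost $\preceq N$. Given $g_0,\dots,g_L$, the means of its terms add up to $\mathcal I_f(\varphi)$ plus a negligible quantity.

By Lemmas 3.1 and 3.2, the term of level $l\ge0$ deviates from its conditional mean in $L_2$ by

$$
\lesssim n_l^{-\rho_1}\lambda^{r_1d+1}m_l^{-\rho}=\lambda^{-d/2}\,2^{-(L-l)\rho_1-l\rho}\le\lambda^{-d/2}2^{-Ls}.
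$$

For the last term, the deviation is $\lesssim n^{-1/2}\lambda m_L^{-\rho}\le\lambda^{-d/2}2^{-Ls}$. The total error is thus $\lesssim(L+2)\epsilon(\lambda)$. Averaging $(L+2)^2$ independent copies of $A$ removes the factor $L+2$ and keeps the cost $\preceq N$.

Now write $F=\sum_jF_j$. By Bernstein's inequality, $F_j$ is $O(2^{-j\beta})$ times a function of scale $2^j$. Discard the terms with $2^j>N^\rho$, which contribute $O(N^{-\beta\rho})$. Add the above rules for the remaining $O(\log N)$ terms.

The function $\lambda^{-\beta}\epsilon(\lambda)$ is continuous, and on each of the two ranges it is a multiple of a power of $\lambda$. Its maximum is therefore attained at $1$, $\lambda_*$ or $N^\rho$. The values there are $N^{-s}$, $\lambda_*^{-\beta-d/2}$ and $N^{-\beta\rho}$. ∎

For deterministic rules we use three known results.

- **(E)** The covering numbers of $\mathcal B$ in the supremum norm satisfy $\log\mathcal N(t)\lesssim t^{-1}\log^C(2+1/t)$. This follows by even reflection from the entropy estimate for periodic $H^1_{\rm mix}$ [6, Ch. 6].
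- **(R)** For independent bounded random vectors $v_1,\dots,v_n$ in a Hilbert space, Rudelson's lemma [18] and symmetrization give
$$\mathbb E\Big\|\sum v_i\otimes v_i\Big\|\lesssim\Big\|\sum\mathbb E\,v_i\otimes v_i\Big\|+\log(2n)\,\mathbb E\max_i\|v_i\|^2.$$
- **(D)** Let $0\in V\subset\mathbb R^n$ have radius $R$ and covering numbers $\mathcal N_V(t)$ in the norm $(n^{-1}\sum v_i^2)^{1/2}$. For independent signs $\epsilon_i$ and any $t_0>0$, Dudley's bound [19, Ch. 5] gives
$$\mathbb E\sup_{v\in V}\Big|\frac1n\sum\epsilon_iv_i\Big|\lesssim t_0+n^{-1/2}\int_{t_0}^{\max\{R,t_0\}}\sqrt{\log\mathcal N_V(t)}\,dt .$$

**Theorem 3.5.** (Error bound for deterministic rules) Let $r_1=1$, and let $F$ be Hölder continuous with exponent $0<\alpha\le1$. Then $e_N^{\rm det}(F)\preceq N^{-\gamma_{\rm det}(\alpha)}$.

*Proof.* We construct a random rule and show that one realization is good for all $\varphi\in\mathcal B$. Put

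$$
K=\lfloor N^{1/(d+1/\rho)}\rfloor,\quad m_l=2^lK^{1/\rho},\quad\sigma_l=m_l^{-\rho},\quad n_0=K^d,\quad n_l=\lceil N/m_l\rceil\ \ (l\ge1).
$$

Let $L\ge0$ be maximal with $m_L\le N^{1/(1+\rho)}$. For $0\le l\le L$ we then have

$$
n_l\asymp N/m_l\gtrsim\sigma_L^{-1}\ge m_l,\qquad\sigma_0=K^{-1},\qquad\sigma_L\asymp N^{-\rho/(1+\rho)}. \tag{3.1}
$$

Let $Z_{0,i}$ be uniform in the $i$-th subcube of side $1/K$, and let $Z_{l,i}$ be uniform in $\Omega_1$ for $l\ge1$. Using independent nodes and a fresh inner rule each time, set

$$
X_{0,i}=F\big(Q^2_{m_0}\varphi(Z_{0,i},\cdot)\big),\qquad
X_{l,i}=F\big(Q^2_{m_l}\varphi(Z_{l,i},\cdot)\big)-F\big(Q^2_{m_{l-1}}\varphi(Z_{l,i},\cdot)\big).
$$

The rule $A=\sum_{l=0}^Ln_l^{-1}\sum_{i\le n_l}X_{l,i}$ has cost $\preceq N$ and bias $\lesssim\sigma_L^\alpha$.

Fix $l$, and let $X'_{l,i}$ be independent copies of the $X_{l,i}$. By symmetrization, the expected supremum over $\mathcal B$ of the centered level-$l$ average is bounded by the expectation of the left side of (D), with

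$$
V=\{(X_{l,i}-X'_{l,i})_i:\varphi\in\mathcal B\}.
$$

Taking $\varphi=0$ shows that $0\in V$.

*Radius of $V$.* For $m\in\{m_l,m_{l-1}\}$, write the inner error as $Q^2_m\varphi(Z_{l,i},\cdot)-g(Z_{l,i})=\langle v_i,\varphi\rangle$. Parts (a) and (c) of Lemma 3.1 give $\|\mathbb Ev_i\otimes v_i\|\lesssim m^{-2\rho}$ and $\mathbb E\max_i\|v_i\|^2\preceq m^{1-2\rho}$. By (R) and (3.1),

$$
\mathbb E\sup_{\varphi\in\mathcal B}\frac1{n_l}\sum_i\langle v_i,\varphi\rangle^2\preceq m^{-2\rho}(1+m/n_l)\lesssim\sigma_l^2 .
$$

For $l=0$ we also need the oscillation of $g$ on a subcube $\prod_jI_j$. It is at most $\sum_j\int_{I_j}G_j$, where $G_j(z_j)$ is the supremum of $|\partial_jg|$ over the other coordinates. By (2.1) and Cauchy–Schwarz, the mean square of these oscillations is $\lesssim K^{-2}=\sigma_0^2$.

Hölder continuity and Jensen's inequality now show that $V$ has radius $\lesssim R_l^\alpha$, where $R_l\lesssim1$ and $\mathbb ER_l^2\preceq\sigma_l^2$.

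*Entropy of $V$.* The operators $\mathrm{id}\otimes S_m$ map $\mathcal B$ into itself. By Lemma 3.1(b), $X_{l,i}$ changes by $O(t^\alpha)$ if $\varphi$ and its at most two relevant projections change by $t$ in the supremum norm. Hence (E) gives $\log\mathcal N_V(t)\preceq t^{-1/\alpha}$ for $t\ge\sigma_L^\alpha$.

Apply (D) with $t_0=\sigma_L^\alpha$. By (3.1), level $l$ contributes

$$
\preceq\sigma_L^\alpha+n_l^{-1/2}\big(\sigma_L^{\alpha-1/2}+\sigma_l^{\alpha-1/2}\big)\lesssim\sigma_L^\alpha+n_l^{-1/2}\sigma_l^{\alpha-1/2}.
$$

Up to constants, the last term is geometric in $l$. It is $K^{-\alpha-(d-1)/2}$ at $l=0$ and $O(\sigma_L^\alpha)$ at $l=L$. Therefore $\mathbb E\sup_{\mathcal B}|\mathcal I_F-A|\preceq N^{-\gamma_{\rm det}(\alpha)}$, and a suitable realization exists. ∎

The randomized inner order $\rho_2$ appears in this deterministic bound because different outer nodes use different inner rules. One smooth integrand cannot be a worst case for all of them.

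## 4. Lower Bounds

A randomized rule of expected cost at most $N$ has cost at most $2N$ with probability at least $1/2$. Hence, for every probability measure $\pi$ on $\mathcal B$,

$$
e_N^{\rm ran}(F)^2\ge\tfrac12\inf_A\|\mathcal I_F-A\|^2_{L_2(\pi)}, \tag{4.1}
$$

where $A$ runs over deterministic additive rules of cost at most $2N$. In this section $A$ denotes such a rule. Our measures $\pi$ will not depend on $A$.

Fix $\chi\in C_c^\infty((0,1))$ with $\chi\ge0$, $\max\chi=1$ and $\int\chi=1/2$. Put $\chi_{M,j}(t)=\chi(Mt-j+1)$. Let $h$ be a resolution such that $1/h$ lies between two fixed positive powers of $N$. Define

$$
M=\Big\lfloor\Big(\frac{c_1}{h\log N}\Big)^{1/\rho}\Big\rfloor\approx h^{-1/\rho},\qquad\delta=\frac{\log N}{\sqrt M}=o(1).
$$

For $\xi$ uniform in $\{\pm1\}^M$, let

$$
\psi_\xi(u)=2Mh\delta\sum_{j=1}^M\xi_j\chi_{M,j}(u_1),\qquad\Sigma=\delta\sum_{j=1}^M\xi_j .
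$$

Then $\int\psi_\xi=h\Sigma$ and $\|\psi_\xi\|\lesssim hM^\rho\log N\le c_1$. We fix $c_1$ so small that $\|\psi_\xi\|\le1/2$.

Call a summand of $A$ *light* if $m_i\le M/2$, and *heavy* otherwise. There are at most $4N/M$ heavy summands. On integrands $v(z)+\psi_\xi(u)$, a light summand depends only on the signs in a set $J_i$ with $|J_i|\le M/2$.

Let $P$ be the orthogonal projection onto the span of those Walsh functions $\xi_J=\prod_{j\in J}\xi_j$ for which $J$ is contained in none of these sets $J_i$.

**Lemma 4.1.** (Removal of light summands) The projection $P$ annihilates every light summand. Moreover, $\|(1-P)e^{\mathrm i\tau\Sigma}\|_2$ is negligible, uniformly in $A$ and for $\tau$ in compact subsets of $\mathbb R\setminus\{0\}$.

*Proof.* The first claim holds by definition. For the second, the squared Walsh coefficients of $e^{\mathrm i\tau\Sigma}$ with $J\subset J_i$ add up to

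$$
\big\|\mathbb E[e^{\mathrm i\tau\Sigma}\mid\xi_j,\ j\in J_i]\big\|_2^2=\cos(\tau\delta)^{2(M-|J_i|)}\le e^{-\tau^2(\log N)^2/2},
$$

provided that $|\tau|\delta\le1$. Sum this over the at most $2N$ light summands. ∎

It remains to show that few heavy summands cannot do the work. We choose integrands for which they become ridge functions.

Let $\mathbb B$ be the unit ball of $\mathbb R^{d+1}$ and $\mathbb S^d$ its boundary, both with the uniform probability measure. Put $\omega(z)=(1,z)/|(1,z)|\in\mathbb S^d$. For $x$ uniform in $\mathbb B$ and any unit vector $\omega$, the law $\varpi$ of $x\cdot\omega$ has density proportional to $(1-t^2)^{d/2}$. Let $p_k$ be its orthonormal polynomials, and write $\hat f(k)=\int fp_k\,d\varpi$.

**Lemma 4.2.** (Ridge functions) There are $c,C>0$, depending only on $d$, with the following property. For bounded Borel functions $f,f_1,\dots,f_n$, directions $\omega_1,\dots,\omega_n\in\mathbb S^d$ and $k_0\ge C(n+1)^{1/d}$,

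$$
\Big\|\int_{\Omega_1}f(x\cdot\omega(z))\,dz-\sum_{i=1}^nf_i(x\cdot\omega_i)\Big\|_{L_2(\mathbb B)}^2\ge c\sum_{k\ge k_0}k^{-d}|\hat f(k)|^2 .
$$

*Proof.* Let $\mathcal P_k\subset L_2(\mathbb S^d)$ be the space of homogeneous polynomials of degree $k$. Its dimension is $D_k=\binom{k+d}d$. Let $C_k$ be the Gegenbauer polynomial with parameter $(d+1)/2$, so that $C_k(1)=D_k$. We use two classical facts; cf. [17].

First, $C_k(\omega\cdot\omega')$ is the reproducing kernel of $\mathcal P_k$. Indeed, comparing its generating function with the Poisson kernel shows that it is the sum of the zonal kernels of degrees $k,k-2,\dots$.

Second,

$$
\int_{\mathbb B}p_k(x\cdot\omega)\,p_l(x\cdot\omega')\,dx=\delta_{kl}\,C_k(\omega\cdot\omega')/D_k .
$$

This is the Funk–Hecke formula on $\mathbb S^{d+2}$, whose uniform measure projects to that of $\mathbb B$.

By these facts, the left side of the assertion equals

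$$
\sum_k\frac1{D_k}\ \sup_{H\in\mathcal P_k,\ \|H\|_2\le1}\Big|\hat f(k)\int_{\Omega_1}H(\omega(z))\,dz-\sum_i\hat f_i(k)H(\omega_i)\Big|^2. \tag{4.2}
$$

Fix $k\ge k_0$ and put $j=\lfloor k/2\rfloor$. Choose an orthonormal basis $(v_l)$ of the subspace of $\mathcal P_j$ that vanishes at all $\omega_i$, and let $H_0=D_j^{-1}\sum_lv_l^2$. The squares of a full orthonormal basis add up to $D_j$ on the sphere. Hence

$$
0\le H_0\le1\ \text{ on }\mathbb S^d,\qquad\int_{\mathbb S^d}(1-H_0)\le n/D_j .
$$

Let $H=H_0$ if $k$ is even, and let $H$ be $H_0$ times the first coordinate if $k$ is odd. Then $H\in\mathcal P_k$, $\|H\|_2\le1$ and $H(\omega_i)=0$.

The law of $\omega(z)$ has a density bounded by some $C'$ on $\mathbb S^d$. Its first coordinate is at least $(d+1)^{-1/2}$. For $C$ large enough we obtain

$$
\int_{\Omega_1}H(\omega(z))\,dz\ge(d+1)^{-1/2}(1-C'n/D_j)\ge\tfrac12(d+1)^{-1/2}.
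$$

Inserting this $H$ into (4.2) proves the lemma. ∎

**Theorem 4.3.** (Lower bound for a Weierstrass link) Let $\beta>0$, and let the integer $b$ be large enough in terms of $\beta$ and $d$. Then

$$
W(t)=\sum_{j\ge0}b^{-j\beta}\cos(b^jt)
$$

belongs to $\mathcal C^\beta$ and satisfies $e_N^{\rm ran}(W)\succeq N^{-\gamma_{\rm ran}(\beta)}$.

*Proof.* Membership in $\mathcal C^\beta$ is immediate from the definition. Fix $a\in(0,1/2]$ such that $\|a\,x\cdot\omega(\cdot)\|_{\mathcal H_1}\le1/2$ for all $x\in\mathbb B$. Let $\lambda$ be a power of $b$, to be chosen below, and put

$$
h=1/\lambda,\qquad k_0=\lfloor a\lambda/20\rfloor,\qquad k_1=\lceil6a\lambda\rceil .
$$

Let $\Pi$ be the orthogonal projection in $L_2(\varpi)$ onto the span of the $p_k$ with $k_0\le k<k_1$. Define a seminorm by

$$
|F|_*=\big\|(\Pi\otimes P)\,F(at+h\Sigma)\big\|_{L_2(t,\xi)}\le\|F\|_\infty,\qquad t\sim\varpi .
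$$

*Step 1: $|W|_*\gtrsim\lambda^{-\beta}$.* For fixed $\xi$, the interval $[-1/2,1/2]$ contains at least $a\lambda/7$ disjoint periods of $\cos(a\lambda t+\Sigma)$. A polynomial of degree less than $k_0$ changes sign in fewer than $k_0$ of them. The other periods have total length at least $1/2$. On each of them, the mean square difference between the cosine and the polynomial is at least $1/4$. Hence the $L_2(\varpi)$-distance of the cosine from such polynomials is at least $4c_2$, where $c_2=c_2(d)>0$.

By Taylor's formula, its distance from polynomials of degree less than $k_1$ is at most $(a\lambda)^{k_1}/k_1!=o(1)$. By Lemma 4.1, applying $P$ changes the cosine negligibly. Thus $|\cos(\lambda\,\cdot)|_*\ge3c_2$.

For $\mu\le\lambda/b$ and $b\ge120$, Taylor's formula gives $|\cos(\mu\,\cdot)|_*\le(a\mu)^{k_0}/k_0!\le2^{-k_0}$. The lower frequencies of $W$ therefore contribute $o(\lambda^{-\beta})$. The higher frequencies contribute at most $\lambda^{-\beta}/(b^\beta-1)$, which is at most $c_2\lambda^{-\beta}$ for large $b$. Altogether $|W|_*\ge c_2\lambda^{-\beta}$.

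*Step 2: the last term of (1.3).* Choose the smallest $\lambda$ with $M\ge1$ and $k_0\ge C(4N/M+1)^{1/d}$. Then $\lambda\approx N^{1/(d+1/\rho)}$. Let $\pi$ be the law of

$$
\varphi(z,u)=a\,x\cdot\omega(z)+\psi_\xi(u),
$$

where $x$ is uniform in $\mathbb B$ and independent of $\xi$.

Consider the coefficient of $\mathcal I_W-A$ at a Walsh function $\xi_J$ in the range of $P$. Light summands contribute nothing. A heavy summand contributes a bounded function of $x\cdot\omega(z_i)$. The integral contributes $\int f_J(x\cdot\omega(z))\,dz$, where $f_J(t)=\mathbb E[\xi_JW(at+h\Sigma)]$. Applying Lemma 4.2 and summing over $J$ gives

$$
\|\mathcal I_W-A\|_{L_2(\pi)}^2\ge c\,k_1^{-d}\,|W|_*^2\gtrsim\lambda^{-d-2\beta}.
$$

*Step 3: the term $\beta\rho_2$.* Choose the smallest $\lambda$ with $M\ge4N$. Then $\lambda\approx N^\rho$ and all summands are light. For $\varphi=at+\psi_\xi$ with $t\sim\varpi$, we get $\|\mathcal I_W-A\|_2\ge|W|_*\gtrsim\lambda^{-\beta}$.

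*Step 4: the terms $\rho_1$ and $\rho_2$.* If $\beta\le1$, then $\beta\rho_2\le\rho_2$ and the last term of (1.3) is below $3/2\le\rho_1$, so nothing remains to prove.

If $\beta>1$, then $W\in C^1$ and $W'(t_0)\ne0$ for some $|t_0|<1/2$. We use Bakhvalov's argument [1]. For $M'=4N$ and small $c>0$, consider

$$
\varphi=t_0+cM'^{-r_i}\sum_{j=1}^{M'}\xi_j\chi_{M',j}(y),
$$

where $y=z_1$ for $i=1$ and $y=u_1$ for $i=2$. In both cases, $\mathcal I_W$ is a function of $\sum_j\xi_j$ whose difference quotients have modulus $\gtrsim M'^{-r_i-1}$. At least $M'/2$ signs are unobserved. Given the observed ones, the variance of $\mathcal I_W$ is therefore $\gtrsim M'^{-2r_i-1}\asymp N^{-2\rho_i}$.

The theorem now follows from (4.1). ∎

A loss with growing dimension already occurs for a linking function with a single singular point.

**Theorem 4.4.** (Lower bounds for truncated powers) Let $F(t)=t_+^\alpha$ with $0<\alpha\le1$. Then $e_N^{\rm ran}(F)\succeq N^{-\alpha\rho}$. Moreover, for every integer $1\le q\le d$,

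$$
e_N^{\rm ran}(F)\succeq N^{-\frac{\alpha r_1+q/2}{q+r_1/\rho}},\qquad
e_N^{\rm det}(F)\succeq N^{-\frac{\alpha r_1+(q-1)/2}{q+r_1/\rho}} .
$$

*Proof.* Suppose that $h$ and an integer $K\ge1$ satisfy $hK^{r_1}\le c_3$ and $K^qM\ge8N$, with a small constant $c_3$. We show that

$$
e_N^{\rm ran}(F)\succeq h^\alpha K^{-q/2},\qquad e_N^{\rm det}(F)\succeq h^\alpha K^{-(q-1)/2}. \tag{4.3}
$$

The choice $K=1$, $h\approx N^{-\rho}$ then gives the first claim. The choice $h=c_3K^{-r_1}$, $K\approx N^{1/(q+r_1/\rho)}$ gives the other two.

*A test function.* With independent signs $\eta_1,\dots,\eta_q$, let

$$
f(t)=\int_{[0,1]^q}\mathbb E\Big[\eta_1\cdots\eta_q\Big(t+\sum_{\nu=1}^q\eta_\nu\chi(y_\nu)\Big)_+^\alpha\Big]dy .
$$

Subtracting $t_+^\alpha$ from the last factor shows that $f$ is bounded. It vanishes for $t\le-q$. It is positive on $(-q,1-q)$, where only $\eta=(1,\dots,1)$ contributes. So $f$ is not a polynomial, and its Fourier transform is not supported at the origin. Hence there is a real Schwartz function $\phi$ with $\int f\phi=2$ whose Fourier transform has compact support in $\mathbb R\setminus\{0\}$.

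We have $\int_{\mathbb R}\mathbb E(f\phi)(t+\Sigma)\,dt=2$, and $\Sigma$ has standard deviation $\log N$. By Chebyshev's inequality, the range $|t|>R:=C\log N$ contributes at most $1$ in absolute value if $C$ is large. Thus some $|t_0|\le R$ satisfies

$$
\mathbb E(f\phi)(t_0+\Sigma)\ge1/(2R).
$$

Put $T=\phi(t_0+\Sigma)$. This function is bounded. By Fourier inversion and Lemma 4.1, $\|(1-P)T\|_2$ is negligible.

*The integrands.* With independent signs $\eta_{\nu j}$, let

$$
\varphi(z,u)=ht_0+h\sum_{\nu=1}^q\sum_{j=1}^K\eta_{\nu j}\chi_{K,j}(z_\nu)+\psi_\xi(u).
$$

These functions lie in $\mathcal B$ if $c_3$ is small. The indices $\mathbf j\in\{1,\dots,K\}^q$ label the cells of the uniform grid in the first $q$ coordinates. Define

$$
E_{\mathbf j}(\xi)=\mathbb E_\eta\big[\eta_{1j_1}\cdots\eta_{qj_q}\,(\mathcal I_F-A)(\varphi)\big].
$$

For $z$ outside the cell $\mathbf j$, the function $\varphi(z,\cdot)$ is independent of at least one of these $q$ signs. Only the part of the integral and the summands inside that cell therefore contribute to $E_{\mathbf j}$.

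At least half of the cells contain no heavy node, since $4N/M\le K^q/2$. For such a cell we have $PE_{\mathbf j}=K^{-q}h^\alpha Pf(t_0+\Sigma)$, and hence

$$
\langle E_{\mathbf j},PT\rangle\gtrsim K^{-q}h^\alpha/\log N. \tag{4.4}
$$

Thus $\|E_{\mathbf j}\|_2\succeq K^{-q}h^\alpha$. Bessel's inequality in $\eta$ and (4.1) give the first bound in (4.3).

*Deterministic rules.* Let $A$ have worst-case error $e$, where we may assume $e\le1$. Then $|E_{\mathbf j}|\le1$, so $PT$ may be replaced by $T$ in (4.4). This gives $\mathbb E|E_{\mathbf j}|\succeq K^{-q}h^\alpha$ for half of the cells. Fix $\xi$ with $\sum_{\mathbf j}|E_{\mathbf j}(\xi)|\succeq h^\alpha$.

For each $z$, the function $\varphi(z,\cdot)$ depends on at most one sign from each block $(\eta_{\nu j})_j$. The part of $\mathcal I_F-A$ that is odd in every block is therefore the multilinear form $\sum_{\mathbf j}E_{\mathbf j}\eta_{1j_1}\cdots\eta_{qj_q}$. It is a signed average of errors, so it is bounded by $e$.

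Maximize over the first block and apply Khintchine's inequality in the others, as in [4]. This gives

$$
e\gtrsim\sum_{j_1}\Big(\sum_{j_2,\dots,j_q}E_{\mathbf j}^2\Big)^{1/2}\ge K^{-(q-1)/2}\sum_{\mathbf j}|E_{\mathbf j}|\succeq h^\alpha K^{-(q-1)/2},
$$

which is the second bound in (4.3). ∎

## 5. Optimal Orders and Estimation

**Corollary 5.1.** (Optimal orders)

1. For all integers $r_1,r_2\ge1$ and all $\beta>0$, every $F\in\mathcal C^\beta$ satisfies $e_N^{\rm ran}(F)\preceq N^{-\gamma_{\rm ran}(\beta)}$, and $e_N^{\rm ran}(W)\approx N^{-\gamma_{\rm ran}(\beta)}$.
2. For $r_1=1$ and $0<\alpha\le1$, every $\alpha$-Hölder function $F$ satisfies $e_N^{\rm det}(F)\preceq N^{-\gamma_{\rm det}(\alpha)}$. Moreover,
$$e_N^{\rm det}(t_+^\alpha)\approx N^{-\gamma_{\rm det}(\alpha)},\qquad e_N^{\rm ran}(t_+^\alpha)\approx N^{-\gamma_{\rm ran}(\alpha)}.$$

*Proof.* Part 1 combines Theorems 3.4 and 4.3. Part 2 combines Theorems 3.4 and 3.5 with Theorem 4.4 for $q=1$ and $q=d$. The terms $\rho_1$ and $\rho_2$ in (1.3) are redundant for $\alpha\le1$. ∎

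Table 1 shows the optimal orders for the simplest kink.

| | general $d$ | $d=1$ | $d=2$ | $d=4$ | $d=12$ |
|---|---|---|---|---|---|
| deterministic | $\frac{3d+3}{6d+4}$ | $3/5$ | $9/16$ | $15/28$ | $39/76$ |
| randomized | $\frac{3d+6}{6d+4}$ | $9/10$ | $3/4$ | $9/14$ | $21/38$ |

*Table 1. Optimal orders of additive rules for $F(t)=\max\{t,0\}$ and $r_1=r_2=1$. The STP order stated in [7] for this case is $1$.*

### 5.1. Sparse tensor product quadrature

Let $r_1=r_2=r$. By (1.3), randomized additive rules reach the order $r$ on $\mathcal C^\beta$ if and only if

$$
\beta\ge d\Big(r-\frac12\Big)+\frac{2r}{2r+1}. \tag{5.1}
$$

The right side is at least $r+1/6$. Take $r<\beta<r+1/6$ and cut off $W$ smoothly outside a large interval. The resulting link is Lipschitz and lies in $H^r(\mathbb R)$. It thus satisfies the assumptions of the STP error theorem in [7, Section 3] with $\alpha=1$, but no additive rule has order $r$ for it. As a bound uniform over $\mathcal B$, that theorem therefore fails for every $r\ge1$ and every $d\ge1$.

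The proof in [7] multiplies the dual Sobolev norm of an outer difference rule by a pointwise bound for $F(g_l)-F(g_{l-1})$. This step requires the $\mathcal H_1$-norm of that difference instead. The proof of Lemma 3.2 supplies it when $F$ has $r_1d+1$ bounded derivatives. The order $\min\{r_1,r_2\}$ thus remains valid on $\mathcal B$ for smooth links. This includes the logarithm, as long as the inner integrals and their approximations stay away from zero.

The loss comes from additivity and not from a lack of information. A sparse grid interpolant $\tilde\varphi$ on $\Omega_1\times\Omega_2$ with $N$ nodes satisfies $\|\varphi-\tilde\varphi\|_2\preceq N^{-r}$. Hence $\mathcal I_F(\tilde\varphi)$ has error $\preceq N^{-r}$ for every Lipschitz $F$ and every $d$. This method combines values from different outer nodes before it applies $F$. The count of $N$ does not include the work of evaluating $\mathcal I_F(\tilde\varphi)$.

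### 5.2. Maximum Likelihood

For $F=\log$, the authors of [7] assume a positive lower bound on the choice probabilities. The size of this bound limits how early a higher order can appear in the worst case.

**Proposition 5.2.** (Logarithmic link) There is $c=c(d,r_1)>0$ with the following property. If $\varepsilon>0$ and $1\le N\le c\,\varepsilon^{-d/r_1}$, then every randomized additive rule of expected cost at most $N$ has root mean square error at least $cN^{-1/2}$ for $\mathcal I_{\log}$ at some $\varphi\in\mathcal B$ with $\varphi\ge\varepsilon$.

*Proof.* Let $K=\lceil(4N)^{1/d}\rceil$ and $h=c'K^{-r_1}$ with $c'$ small. With independent signs $\eta_{\nu j}$, put

$$
\varphi=h\Big(d+1+\sum_{\nu=1}^d\sum_{j=1}^K\eta_{\nu j}\chi_{K,j}(z_\nu)\Big).
$$

Then $\varphi\in\mathcal B$, and $\varphi\ge h\ge\varepsilon$ if $c$ is small.

A rule of cost at most $2N$ has no node in at least half of the $K^d$ cells. For such a cell, the coefficient of the error at $\eta_{1j_1}\cdots\eta_{dj_d}$ is

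$$
K^{-d}\int_{[0,1]^d}\mathbb E\Big[\eta_1\cdots\eta_d\log\Big(d+1+\sum_\nu\eta_\nu\chi(y_\nu)\Big)\Big]dy .
$$

The integrand is a $d$-th order difference of the logarithm, whose $d$-th derivative has constant sign. So the integral is a nonzero constant. Bessel's inequality and the averaging argument of (4.1) give an error $\gtrsim K^{-d/2}\asymp N^{-1/2}$. ∎

## 6. Concluding remarks

We determined, up to logarithmic factors, the optimal order of randomized additive rules for all integer smoothness parameters, all dimensions and all Hölder–Zygmund classes of linking functions. For $r_1=1$ and Hölder continuous links we also determined the deterministic order.

The dimension-dependent term in (1.3) has a simple reading. To resolve $F$ at frequency $\lambda$, a summand needs about $\lambda^{1/\rho_2}$ inner evaluations. About $\lambda^d$ such summands are needed to push the error of that band below $\lambda^{-\beta-d/2}$.

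We have not determined the exact logarithmic powers, nor the deterministic order for $r_1\ge2$ or for links smoother than Lipschitz. The rule in Theorem 3.5 comes from an existence argument. Our lower bounds do not cover adaptively chosen inner sample sizes [9] or medians over whole outer rules [3], and it remains open whether these can improve on (1.3).
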